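# Normalizing polynomial Support Vector Machines without knowing the rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the normalizing factor $a$ of the quadratic features of a hard margin Support Vector Machine can be chosen with no information about the rule. For $M$ Gaussian patterns in dimension $N$, we prove that every $a\le\sqrt N/M$, including the limit $a\to0$, gives a generalization error within a universal constant of the Bayes error. This holds at all finite sizes, whatever the relative weight of the linear and quadratic parts of the teacher. The threshold $\sqrt N/M$ is sharp up to a constant. The usual normalized mapping, $a=1/\sqrt N$, can lose a factor of order $N$. The same prescription works for machines of any order, up to logarithms. The proofs treat the actual polynomial features, without a Gaussian approximation.

## I. Introduction

A learning curve gives the probability that a classifier trained on $M$ examples fails on a new one. Statistical Mechanics has provided such curves in great detail for perceptrons learning from a teacher. A Support Vector Machine (SVM) [1] is a perceptron that acts on nonlinear features of the input and selects the hyperplane of maximal margin. The margin is a Euclidean distance in feature space, so the result depends on the scale that the user gives to each feature.

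The simplest example is the quadratic SVM, whose features are $x_i$ and $a\,x_ix_j$. Dietrich, Opper and Sompolinsky [2] studied the normalized mapping, $a\sim1/\sqrt N$. They found stepwise learning and, for a linear rule, a decay $(M/N)^{-2/3}$ in place of the perceptron's $N/M$. Buhot and Gordon [3] took $a=1$ and found that the quadratic features severely impair the learning of a linear rule.

Risau-Gusman and Gordon [4] made the scale a free parameter. Using replicas and independent Gaussian features, they determined how the error depends jointly on the scale and on the teacher's weight in the quadratic subspace. Neither of the two mappings was better for all teachers, and they recommended the normalized one when the rule is unknown.

This leaves a natural question. Among all values of $a$, is there one that is nearly optimal for all teachers at once?

Later work gives exact asymptotics [5] and scaling laws [6] for the maximal margin classifier with Gaussian features. It also shows that many weak features turn the hard margin into a squared hinge loss, which yields consistency results [7,8]. The distribution-free margin bound has recently been made sharp [9]. The limit $a\to0$ is related to the flat limit of kernels, known in interpolation [10] and for soft margin SVMs [11]. To our knowledge, none of these works determines which normalizations adapt to the teacher.

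We measure a normalization by its *regret*: the largest ratio, over the classes of random teachers considered in [4], between the error of the SVM and that of the best algorithm informed of the class. We show that the regret is governed by

$$T=aM/\sqrt N .$$

If $T\le1$, the regret is bounded by a universal constant. Among mappings squeezed at least as much as the normalized one, it stays bounded as $N\to\infty$ if and only if $T$ does. Any factor $0<a\le1$ chosen independently of $M$ eventually has regret of order $N$, which is the largest possible. There is therefore no compromise to be found between linear and quadratic teachers: one should squeeze the quadratic features as much as possible.

Section II defines the model and establishes the estimates we need. Section III contains the Bayes lower bound and the results on quadratic machines. Section IV discusses the learning regimes and treats higher orders. Section V concludes.

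## II. The model

The patterns $x^1,\dots,x^M$ are independent standard Gaussian vectors of $\mathbb R^N$, with labels $\tau^\mu=\operatorname{sign}f^*(x^\mu)$. The mapping of order $L\ge2$ is

$$\Phi_a(x)=(x,\;a\,x^{\otimes2},\;\dots,\;a^{L-1}x^{\otimes L}),\qquad a>0 .$$

We assume $N>2L$. A student is a polynomial $f(x)=\sum_{j=1}^L\langle W_j,x^{\otimes j}\rangle$, and the teacher $f^*$ is a nonzero polynomial of the same form. The SVM solves

$$\text{minimize }\ \sum_{j=1}^L a^{-2(j-1)}\|W_j\|^2\quad\text{subject to }\ \tau^\mu f(x^\mu)\ge1\ \text{ for all }\mu, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. When the constraints hold, we say that $f$ has *unit margins*. Almost surely the solution exists, is unique, and has symmetric tensors. Its generalization error is $\epsilon_g=\mathbb P_x(\tau f(x)\le0)$.

For $L=2$ we write $f=u\cdot x+x^TWx$ with $W$ symmetric, and use the equivalent cost $J=a^2|u|^2+\|W\|^2$.

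A class of teachers is specified by a *profile* $e=(e_1,\dots,e_L)$, with $e_j\ge0$ and $\sum_je_j=1$. Its teachers are

$$f^*(x)=\sum_j\sqrt{e_j}\,N^{-j/2}\langle\Theta_j,x^{\otimes j}\rangle ,$$

where the tensors $\Theta_j$ have independent standard Gaussian entries. For $L=2$, the ratio $e_2/e_1$ plays the role of $\Delta^*_\sigma$ in [4].

Let $\epsilon_a(e)$ be the error of the SVM averaged over teachers and examples. Let $\epsilon_B(e)$ be the Bayes error, that is, the least average error of any algorithm that knows $e$. The regret is

$$\mathcal R=\sup_e\ \epsilon_a(e)/\epsilon_B(e)\ \ge1 .$$

We shall compare both errors with

$$\epsilon^\star(e)=\min_{0\le j\le L}\Big(\eta_j+\frac{N^j}{M}\Big),\qquad \eta_j^2=\sum_{i>j}e_i . \tag{2}$$

Constants $c,C>0$ depend only on $L$ and may change from line to line. We write $s_\pm=\max(\pm s,0)$, $x=(x_1,z)$, $u=(u_1,u_\perp)$ and $r=|x|^2/N$. The Gaussian $L^p$ norm is $\|\cdot\|_p$.

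We use standard concentration inequalities and hypercontractivity [12]. The latter states that a polynomial $q$ of degree $l$ satisfies $\|q\|_p\le p^{l/2}\|q\|_2$ for $p\ge2$. It implies

$$\mathbb P(|q|>t\|q\|_2)\le Ce^{-ct^{2/l}},\qquad \mathbb P(|q|\ge\|q\|_2/2)\ge c .$$

If $q$ has degree at most two, its expansion in Hermite polynomials of $x_1$ gives

$$\|q(t,\cdot)\|_p\le C_p(1+t^2)\|q\|_2 . \tag{3}$$

Suppose $\|q\|_2\le w$. Applying Markov's inequality at fixed $x_1=t$ and integrating over $t$, we obtain

$$\mathbb P\big(|q(x)|\ge|x_1|\ge hw\big)\le C_p\,w\,(1+h)^{1-p}\qquad(h\ge0,\ p\ge2). \tag{4}$$

Our first estimate is a variant of Vapnik's leave-one-out bound [1].

**Lemma 1.** *Let $J_M$ be the optimal cost with $M$ examples. For every $s\ge0$,*

$$\mathbb E[\epsilon_g1_{J_M>s}]\le \frac{CN^L}{M}\,\mathbb P(J_{M+1}>s).$$

*In particular $\mathbb E\epsilon_g\le CN^L/M$.*

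*Proof.* Train on $M+1$ examples. By the Kuhn–Tucker conditions and Carathéodory's theorem, the solution is supported by at most $LN^L$ of them. Removing any other example leaves the solution unchanged, so that example is still correctly classified. No removal increases the cost. The claim follows by exchangeability. ∎

Next we bound the cost of repairing wrong margins with high order features. We use a relaxation procedure which, as in [13], keeps tight constraints frozen, and analyze it by leaving one example out.

Let $(Z^\mu,b^\mu)$ be $M$ independent copies of a random pair $(Z,b)\in\mathbb R^n\times\mathbb R$. Let $V$ be the least value of $|v|^2$ subject to $v\cdot Z^\mu\ge b^\mu$ for all $\mu$, with $V=\infty$ if there is no solution.

A *chain* is a subspace $H$ of dimension at most $n/2$, together with a finite sequence $0=v_0,v_1,\dots$ in its unit ball whose increments are mutually orthogonal. For a fixed chain, put

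$$\zeta=\max_i|v_i\cdot Z|,\qquad Y=(b+\zeta)_+,\qquad\delta=\operatorname{dist}(Z,H).$$

**Lemma 2.**

$$\mathbb E\min(1,V)\le M\sup_{\rm chains}\Big[\frac4n\,\mathbb E\big(Y^2+1_{Y>0}\big)+\mathbb P\big(Y>0,\ \delta^2<n/4\big)\Big].$$

*Proof.* Start from $v=0$. While some constraint is violated, select the violated one of smallest index $\nu$. Let $y=b^\nu-v\cdot Z^\nu$, and let $Z_\perp$ be the component of $Z^\nu$ orthogonal to all previously selected vectors. Add $yZ_\perp/|Z_\perp|^2$ to $v$, and charge example $\nu$ the amount

$$\min(1,y^2/|Z_\perp|^2)+2/n .$$

Give up if $Z_\perp=0$, if the step makes $|v|>1$, or if more than $n/2$ examples have now been selected.

Selected constraints remain equalities, so each example is charged at most once. The steps are orthogonal. Hence the total charge is at least $|v|^2\ge V$ if the procedure succeeds, and at least $1$ if it gives up.

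Now run the procedure without example $\nu$. The states reached before it stops or gives up form a chain, with $H$ spanned by the vectors used to reach them. This chain is independent of example $\nu$. The two runs coincide until $\nu$ is selected, and at that moment $0<y\le Y$ and $|Z_\perp|\ge\delta$. The mean charge of $\nu$ is therefore at most the supremum in the statement. ∎

**Lemma 3.** *Let $2\le l\le L$. Let $Z$ be, up to a random overall sign, the vector of the $n=\binom{N-1}{l}$ products of $l$ distinct coordinates of $z$. Then, for every chain,*

$$\|\zeta\|_p\le Cp^{l/2}\quad(p\ge4),\qquad \mathbb P(\delta^2<n/4)\le C\exp(-cN^{1/(2l)}).$$

*Proof.* The sign affects neither $\zeta$ nor $\delta$, and $\|v\cdot Z\|_2=|v|$.

For each integer $m\ge0$, group the $v_i$ by the value of $\lfloor2^m|v_i|^2\rfloor$ and represent each group by its first member. Telescoping over $m$ writes each $v_i$ as a sum of links. By orthogonality of the increments, the $m$-th link belongs to a list of at most $2^m+1$ vectors of squared length at most $2^{1-m}$. Hypercontractivity gives

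$$\|\zeta\|_p\le p^{l/2}\sum_m(2^m+1)^{1/p}\,2^{(1-m)/2}\le Cp^{l/2}.$$

The variable $\delta^2$ is a polynomial of degree $2l$ with mean at least $n/2$. The map $z\mapsto Z$ is a coordinate projection of $z^{\otimes l}$. Thus $|Z|\le|z|^l$, and its Jacobian has operator norm at most $l|z|^{l-1}$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\delta^2\le4l^2\,\mathbb E|z|^{4l-2}\le Cn^2/N .$$

The tail bound for polynomials finishes the proof. ∎

In the next two lemmas $L=2$ and the teacher is $x_1+q^*(x)$, where $q^*$ is a quadratic form with $\|q^*\|_2=\eta$.

**Lemma 4.** *Let $K>0$ satisfy $K\eta\le1$. Let $V_K$ be the least $\|W\|^2$ for which $Kx_1+x^TWx$ has unit margins. Then*

$$\mathbb E\min(1,V_K)\le \frac{CM}{KN^2}.$$

*Proof.* Apply Lemma 2 with $b=1-K\tau x_1$ and with $Z$ equal to $\tau$ times the vector of Lemma 3 for $l=2$. Then $V_K\le V$.

Since $\tau x_1\ge|x_1|-2|q^*|$, we have $Y\le(A-K|x_1|)_+$, where $A=1+2K|q^*|+\zeta$. Neither $\zeta$ nor $\delta$ depends on $x_1$. By (3) and Lemma 3,

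$$\mathbb E[A^4\mid x_1=t]\le C(1+t^2)^4,\qquad \mathbb P(\delta^2<n/4)\le C/n^2 .$$

The Markov and Cauchy–Schwarz inequalities then bound the bracket of Lemma 2, conditionally on $x_1=t$, by

$$Cn^{-1}(1+t^2)^4\min\big(1,(Kt)^{-2}\big).$$

The Gaussian integral of this expression is at most $C/(Kn)$. ∎

The last lemma shows that a small $W$ forces the linear weights to be accurate, however large they are. As in the analysis of halfspaces in [14], only examples near the boundary are used.

**Lemma 5.** *There are constants $c_0\le1$ and $C_0\ge1$ with the following property. Let $C_0(\eta+N/M)\le w\le1$. With probability at least $1-Ce^{-cMw}$, every student that has unit margin on at least 99% of the examples in the slab $|x_1|\le w$, and satisfies*

$$\|W\|^2\le c_0\min(1,Mw/N^2),$$

*also satisfies*

$$u_1\ge\frac1{2w},\qquad\|f-u_1x_1\|_2\le Cwu_1,\qquad\epsilon_g\le Cw .$$

*Proof.* Put $\omega=\operatorname{tr}W$ and $W_0=W-\omega I/N$, so that $f=u\cdot x+\omega r+x^TW_0x$. Let $\mathbb P_w$ be the law of $x$ conditioned on the slab.

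Except with probability $e^{-cMw}$, the slab contains $m\ge cMw$ examples, which are independent with law $\mathbb P_w$. For $c_0$ small and $C_0$ large, each of the following statements fails with probability at most $Ce^{-cm}$.

(a) *At most 1% of these examples have $\tau\neq\operatorname{sign}x_1$.* By (4), this event has $\mathbb P_w$-probability at most $C\eta/w$, and Hoeffding's inequality applies.

(b) *For every traceless $W_0$ with $\|W_0\|^2\le B^2:=c_0\min(1,Mw/N^2)$, at most 1% of them have $|x^TW_0x|\ge1/2$.* Consider the supremum over $W_0$ of the empirical mean of $\min(1,2|x^TW_0x|)$. By (3), symmetrization and contraction, its expectation is at most $CB(1+N/\sqrt m)\le C\sqrt{c_0}$. The bounded differences inequality applies.

(c) *For all $(u,\omega)$, the frequency of the event $\operatorname{sign}(x_1)(u\cdot x+\omega r)\ge1/2$ is within $0.01$ of its $\mathbb P_w$-probability.* These events form a class of VC dimension at most $N+2$, and $m\ge cC_0N$.

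For a student as in the statement, the event in (c) thus has probability at least $0.96$. The law $\mathbb P_w$ is invariant under $x_1\to-x_1$, so

$$\mathbb P_w\big(|u_\perp\cdot z+\omega r|\le u_1|x_1|-\tfrac12\big)\ge0.92 .$$

In particular $u_1w\ge1/2$. Invariance under $z\to-z$ then gives

$$\mathbb P_w\big(|u_\perp\cdot z|+|\omega|r\le u_1w\big)\ge0.84,$$

and hence $|u_\perp|+|\omega|\le Cu_1w$. We also have $\|W\|\le1\le2u_1w$. The second claim follows from

$$\|f-u_1x_1\|_2^2=|u_\perp|^2+\omega^2+2\|W\|^2 .$$

Finally, an error requires $|q^*|\ge|x_1|$ or $|f/u_1-x_1|\ge|x_1|$. By (4), this has probability at most $C(\eta+w)$. ∎

## III. Results

We first determine what any algorithm can achieve.

**Theorem 1.** *For every order $L$ and every profile, $\epsilon_B(e)\ge c\,\epsilon^\star(e)$.*

*Proof.* Fix $j$ with $e_j>0$. Put $s=c_1\min(\sqrt{e_j},N^j/M)$, where $c_1\le1/2$ will be chosen small. We show that $\epsilon_B\ge cs$.

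Write $f^*=g+h$, where

$$h(x)=s\,\theta\cdot\phi(x),\qquad\phi(x)=N^{-j/2}x^{\otimes j}.$$

Here $\theta$ is standard Gaussian, and $g$ is an independent teacher with $e_j$ replaced by $e_j-s^2$. We reveal $g$ to the learner. At fixed $x$, the variance of $h$ is $s^2r^j$, and that of $g$ lies between $\frac34\min(r,r^L)$ and $\max(r,r^L)$.

Given $g$ and $x$, the entropy of the label is an integrable function of $g(x)/(sr^{j/2})$. Its mean is at most $Cs$, since the moments of $r$ of orders between $-L$ and $L$ are bounded. The labels therefore carry information at most $CMs$ about $\theta$.

A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to the standard Gaussian. So the posterior mean $m$ of $\theta$ satisfies $\mathbb E|m|^2\le CMs$.

For a test pattern, let $B$ be the event $\{1/2\le r\le2,\ |g(x)|\le s\}$. Integrating over the Gaussian variables $g(x)$ and $h(x)$ gives

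$$\mathbb P(B)\le Cs,\qquad \mathbb E[\tau h1_B]\ge c_2s^2,\qquad\mathbb E[h^21_B]\le Cs^3, \tag{5}$$

with constants independent of $c_1$.

Let $\Sigma_g=\mathbb E_x[\phi\phi^T1_B]$. If $x$ and $x'$ make an angle $\vartheta$, the correlation of $g(x)$ and $g(x')$ is at most $|\cos\vartheta|$ in modulus. Bounding their joint density, we get

$$\mathbb E\|\Sigma_g\|^2\le Cs^2\,\mathbb E\frac{\cos^{2j}\vartheta}{|\sin\vartheta|}\le Cs^2N^{-j}.$$

The matrix $A_g=\mathbb E[mm^T\mid g]$ satisfies $0\preceq A_g\preceq I$, so $\mathbb E\|A_g\|^2\le\mathbb E|m|^2$. Hence

$$\mathbb E[(m\cdot\phi)^21_B]=\mathbb E\operatorname{tr}(\Sigma_gA_g)\le Cs\sqrt{Ms/N^j}\le Cs\sqrt{c_1}.$$

Any prediction $\hat\tau=\pm1$ therefore satisfies

$$\mathbb E[\hat\tau h1_B]=s\,\mathbb E[\hat\tau\,(m\cdot\phi)1_B]\le Cc_1^{1/4}s^2\le c_2s^2/2$$

when $c_1$ is small. Comparing with (5),

$$c_2s^2/2\le\mathbb E[(\tau-\hat\tau)h1_B]\le C\sqrt{\mathbb P(\hat\tau\ne\tau)\,s^3},$$

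so $\mathbb P(\hat\tau\ne\tau)\ge cs$.

We have shown that $\epsilon_B\ge c\max_i\min(\sqrt{e_i},N^i/M)$. Let $j$ be the largest index with $\sqrt{e_j}>N^j/M$, or $j=0$ if there is none. Then $\eta_j+N^j/M$ is at most $2\sqrt L$ times this maximum. ∎

Our main result is that a sufficiently squeezed SVM attains this bound.

**Theorem 2.** *Let $L=2$ and $T=aM/\sqrt N$. For every teacher $u^*\cdot x+q^*(x)$, with $\eta=\|q^*\|_2/|u^*|\in[0,\infty]$,*

$$\mathbb E\,\epsilon_g\le C\min\Big\{\eta+(1+T^{2/3})\frac NM,\ \frac{N^2}M\Big\}. \tag{6}$$

*Consequently $\mathcal R\le C\min(1+T^{2/3},N)$. In particular, if $a\le\sqrt N/M$, then for every profile*

$$c\,\epsilon^\star(e)\le\epsilon_B(e)\le\epsilon_a(e)\le C\,\epsilon^\star(e).$$

*Proof.* The bound $CN^2/M$ is Lemma 1. For the other bound, we rotate and rescale so that the teacher is $x_1+q^*$. Put

$$k=\eta M+(1+T^{2/3})N,\qquad K=M/k .$$

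Then $K\eta\le1$. Since $T^{2/3}N=(aMN)^{2/3}$, we also have $a^2K^2\le k/N^2$. The optimal cost is at most $a^2K^2+V_K$, so Lemma 4 gives

$$\mathbb E\min(1,J)\le Ck/N^2 . \tag{7}$$

The same bound holds with $M+1$ examples. By Lemma 1 and Markov's inequality, the event $J>c_0$ contributes at most $Ck/M$ to the mean error.

On the event $J\le c_0$, consider the widths $w_i=2^iC_0k/M$, $i\ge0$. Let $w_{\rm bad}$ be the largest $w_i\le1$ for which the event of Lemma 5 fails, or $0$ if there is none. Then

$$\mathbb Ew_{\rm bad}\le C\sum_iw_ie^{-cMw_i}\le C/M .$$

Take the first $w_i$ that exceeds both $w_{\rm bad}$ and $N^2J/(c_0M)$. We have $\epsilon_g\le Cw_i$, by Lemma 5 if $w_i\le1$ and trivially otherwise. Thus

$$\epsilon_g1_{J\le c_0}\le C\Big(\frac kM+w_{\rm bad}+\frac{N^2}M\min(1,J)\Big).$$

Taking expectations and using (7) proves (6).

Now let the teacher be random. If $e_2\le1/2$, then $u^*$ and $q^*$ are independent, with $\mathbb E|u^*|^{-1}\le C$ and $\mathbb E\|q^*\|_2^2\le2e_2$. Hence $\mathbb E\eta\le C\sqrt{e_2}$. If $e_2>1/2$, then $\epsilon^\star\ge c\min(1,N^2/M)$. In both cases $\epsilon_a\le C(1+T^{2/3})\epsilon^\star$.

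Finally, $\epsilon_a\le C\min(1,N^2/M)\le CN\epsilon^\star$ for every profile. Theorem 1 gives the remaining statements. ∎

The next theorem shows that weaker squeezing fails, and that it already fails for linear teachers.

**Theorem 3.** *Let $L=2$.*

*(i) If $a\le1$ and $M\ge N^2/a$, then $\mathcal R\ge cN$.*

*(ii) If $a\le1/\sqrt N$, then $\mathcal R\ge c\min(T^{1/6},N^{1/4})$.*

*Proof.* Take the profile $(1,0)$, for which $\epsilon_B\le CN/M$ by Theorem 2. By rotation invariance the teacher is $x_1$. Put

$$k=N\min(T^{2/3},N),\qquad K=M/k .$$

In case (i), $k=N^2$. In case (ii) we must show $\mathcal R\ge c(k/N)^{1/4}$.

Since $\mathcal R\ge1$, we may assume $k\ge C_1N$, where the constant $C_1$ is chosen last. This forces $N\ge C_1$. We write $o(1)$ for quantities that tend to zero as $C_1\to\infty$. In both cases $a\le 1$, $K\ge1$ and $k/N^2\le a^2K^2$. In case (ii) we have $T\le M/N$, so $K\ge T^{1/3}$ is large.

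*Step 1: size of the weights.* Apply Lemma 4 with $K$ multiplied by a large constant. With probability at least $0.9$,

$$J\le Ca^2K^2,\qquad\text{and hence}\qquad|u|+\|W\|\le CK . \tag{8}$$

Let $\varrho=\|f(0,\cdot)\|_2$. Under (8), there is a set of values of $z$, of probability at least $c$, on which $|f(0,z)|\ge\varrho/2$ and

$$|f(x)-f(0,z)|\le CK|x_1|\qquad\text{for }|x_1|\le1 .$$

For such $z$ and for $|x_1|<c\min(1,\varrho/K)$, the sign of $f$ does not depend on $x_1$. It is thus wrong half of the time, and

$$\epsilon_g\ge c\min(1,\varrho/K). \tag{9}$$

Writing $W_{\perp\perp}$ for the block of $W$ acting on $z$, we have $\varrho^2\ge|u_\perp|^2+2\|W_{\perp\perp}\|^2$. We bound these two terms from below in turn.

*Step 2: the quadratic weights.* Consider the slab of width $w=c_3/K$. With probability $1-o(1)$, it contains $m\ge N$ examples and the matrix of their vectors $z^\mu$ has operator norm at most $3\sqrt m$.

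Under (8), we then have $|f(x)-f(0,z)|\le C_2K|x_1|$ on at least 99% of these examples, with $C_2$ independent of $c_3$. On those examples the student $f(0,z)+C_2Kx_1$ has unit margin.

Choose $c_3=1/(4C_2)$. This student then violates the conclusion $u_1\ge1/(2w)$ of Lemma 5. With probability $0.9-o(1)$ it must therefore violate the hypothesis on the norm, which means $\|W_{\perp\perp}\|^2\ge ck/N^2$. By (9),

$$\epsilon_a\ge\frac{c\,k^{3/2}}{NM},\qquad\mathcal R\ge\frac{c\,k^{3/2}}{N^2}.$$

This proves (i). It also proves (ii) when $k\ge N^{7/5}$.

From now on we are in case (ii) with $k<N^{7/5}$, so that $a^2K^2=k/N^2$. By (9), it suffices to show that

$$|u_\perp|\ge c\sqrt{N/k}\quad\text{with probability at least }1/2, \tag{10}$$

because this gives $\mathcal R\ge c\sqrt{k/N}$.

*Step 3: reduction to a pool.* Put $h_\mu=K|x_1^\mu|$, and call *pool* the set of examples with $h_\mu\le N^{1/20}$. With probability $1-o(1)$, its size lies between $N$ and $N^{1.45}$.

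Train the SVM on the pool alone. Its cost is no larger than before, so (8) still holds. Lemma 5 with $w=C/K$ shows that, with probability $0.9-o(1)$,

$$cK\le u_1\le CK,\qquad\|f-u_1x_1\|_2\le C,\qquad\|W\|^2\le Ck/N^2 . \tag{11}$$

In particular $\omega=\operatorname{tr}W$ satisfies $|\omega|\le C$.

Under (11), an example outside the pool can violate its constraint only if $|x_1|\le2|f-u_1x_1|/u_1$. Such an example is not used in computing $f$. By (4) with $p=41$, the expected number of violations on the event (11) is at most $CM/(KN^2)=o(1)$. We may therefore assume that the pool solution is the full solution. All sums below run over the pool.

*Step 4: the Kuhn–Tucker equations.* Define

$$X^\mu=\tau^\mu\big(x^\mu x^{\mu T}-r^\mu I\big),\qquad \Gamma_{\mu\nu}=\langle X^\mu,X^\nu\rangle/N^2 .$$

We use the following case of Theorem 3.3 of [15]. Let $X_1,\dots,X_m$ be independent centered vectors of $\mathbb R^n$, with $m\le n$, whose one-dimensional marginals have subexponential norm at most $\psi$. Let $0<t<1$. Then their Gram matrix divided by $n$ differs from $I$, in operator norm, by at most

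$$C(\psi+2)^2\sqrt{m/n}\,\log\big(e\sqrt{n/m}\big)+t,$$

except with probability $Ce^{-c\sqrt m}+2\,\mathbb P\big(\max_i\big||X_i|^2/n-1\big|\ge t\big)$.

Given the index set of the pool, the $X^\mu$ are independent and symmetric. The Hermite expansion used for (3) gives $\psi\le C$. Moreover $\|X^\mu\|^2=N(N-1)(r^\mu)^2$, and $\max_\mu|r^\mu-1|\le C\sqrt{\log N/N}$ with probability $1-o(1)$. Taking $n=N^2$, we obtain $\|\Gamma-I\|_{\rm op}\le N^{-1/4}$ with probability $1-o(1)$.

Let $\ell_\mu/N^2\ge0$ be the Lagrange multipliers for the cost $J/2$, and put $y^\mu=\tau^\mu z^\mu$. Stationarity gives

$$N^2W_0=\sum_\mu\ell_\mu X^\mu,\qquad a^2N^2u_\perp=\sum_\mu\ell_\mu y^\mu . \tag{12}$$

The first equation and (11) give $|\ell|^2\le2\ell^T\Gamma\ell=2N^2\|W_0\|^2\le Ck$. Now define

$$\beta_\mu=1-u_1|x_1^\mu|-\tau^\mu\omega,\qquad\rho_\mu=((\Gamma-I)\ell)_\mu+\tau^\mu\omega(r^\mu-1).$$

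The preceding bounds give $|\rho|\le CN^{0.45}$. Since

$$\tau^\mu f(x^\mu)-1=\ell_\mu-\beta_\mu+u_\perp\cdot y^\mu+\rho_\mu,$$

complementary slackness reads

$$\ell_\mu=(\beta_\mu-u_\perp\cdot y^\mu-\rho_\mu)_+ .$$

Put $\gamma_\mu=\ell_\mu-(\beta_\mu)_+$ and $F=\sum_\mu(\beta_\mu)_+y^\mu$. Treating the two signs of $\beta_\mu$ separately, we find

$$\gamma_\mu^2+(\beta_\mu)_-|\gamma_\mu|\le-\gamma_\mu(u_\perp\cdot y^\mu+\rho_\mu).$$

By (12), $\sum_\mu\gamma_\mu y^\mu=a^2N^2u_\perp-F$. Summing over $\mu$ and using $2|\gamma||\rho|\le|\gamma|^2+|\rho|^2$ yields

$$E:=|\gamma|^2+2\sum_\mu(\beta_\mu)_-|\gamma_\mu|\ \le\ 2|u_\perp||F|+CN^{0.9}. \tag{13}$$

*Step 5: two Gaussian estimates.* Given the $x_1^\mu$, the $y^\mu$ are independent standard Gaussian vectors.

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one whose increments have larger variances has the larger expected supremum [16]. We apply it to

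$$\sum_\mu\big(v_\mu\,\theta\cdot y^\mu-h_\mu|v_\mu|\big),\qquad|v|\le1,\ |\theta|\le1 .$$

The comparison process is $\sqrt2(\xi\cdot v+\xi'\cdot\theta)-\sum_\mu h_\mu|v_\mu|$, with $\xi,\xi'$ independent standard Gaussian vectors. The expected supremum is thus at most

$$\sqrt{2N}+\Big(\mathbb E\sum_\mu(\sqrt2|\xi_\mu|-h_\mu)_+^2\Big)^{1/2}\le C\sqrt k .$$

By Markov's inequality and homogeneity, with probability at least $0.9$,

$$\Big|\sum_\mu v_\mu y^\mu\Big|\le C\sqrt k\,|v|+\sum_\mu h_\mu|v_\mu|\qquad\text{for all }v. \tag{14}$$

By (11), $h_\mu\le C(\beta_\mu)_-$ unless $h_\mu\le C$. With probability $1-o(1)$, at most $Ck$ examples have $h_\mu\le C$. Take $v=\gamma$ in (14) and use $a^2N^2=k/K^2\le k$. This gives

$$|F|\le k|u_\perp|+C\sqrt{kE}+CE . \tag{15}$$

We also claim that, with probability $1-o(1)$,

$$|F|\ge c\sqrt{kN}\quad\text{for all }(u_1,\omega)\text{ allowed by (11)}. \tag{16}$$

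Indeed, with probability $1-o(1)$, each class contains at least $ck$ examples with $h_\mu\le c$. Those with $\tau^\mu\omega\le0$ have $\beta_\mu\ge1/2$, so $\sum_\mu(\beta_\mu)_+^2\ge ck$. For fixed $(u_1,\omega)$ the vector $F$ is Gaussian, and the bound fails with conditional probability at most $e^{-cN}$.

Take a union bound over a grid of mesh $1/N$ for $(u_1/K,\omega)$. Within a cell, $(\beta_\mu)_+$ changes by at most $C/N$, and only for the examples with $h_\mu\le C$. By (14), $F$ then changes by at most $Ck/N=o(1)\sqrt{kN}$. This proves (16).

*Step 6: conclusion.* All these events hold together with probability $0.8-o(1)$. Suppose that $|u_\perp|\le\varepsilon\sqrt{N/k}$. By (13) and (16),

$$E\le(2\varepsilon+o(1))\,|F|\sqrt{N/k}.$$

Using (16) again, the right side of (15) is at most $C(\sqrt\varepsilon+o(1))|F|$. This is impossible when $\varepsilon$ is a small constant and $C_1$ is large, which proves (10). ∎

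## IV. Discussion

For quadratic machines with $a\le\sqrt N/M$, Theorems 1 and 2 determine the whole learning curve up to constants. The error decreases as $N/M$ until $M\sim N/\sqrt{e_2}$. It then stays of order $\sqrt{e_2}$ until $M\sim N^2/\sqrt{e_2}$, and decreases as $N^2/M$ afterwards. No algorithm can avoid this plateau, so hierarchical learning is a property of the task.

By contrast, the slow learning of linear rules is caused by the normalization. Theorem 3 shows that the normalized mapping has unbounded regret as soon as $N$ and $M/N$ both diverge. Its regret is of order $N$ for $M\ge N^{5/2}$.

Part (i) of that theorem confirms the order of magnitude of the asymptote of [4], which is proportional to $N^2/M$ for every fixed normalization. That asymptote does not conflict with Theorem 2, because the limits $M\to\infty$ and $a\to0$ do not commute. The scale $(aMN)^{2/3}$ in our proofs generalizes the number of support vectors found in [2]. The equation for $\ell_\mu$ in Step 4 is a controlled form of their diagonal approximation.

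The limit $a\to0$ defines a machine with no parameter. Among the students with unit margins, let $(u^0,W^0)$ minimize first $\|W\|$ and then $|u|$. It exists because the feasible set is a polyhedron. The solution of (1) satisfies

$$|u|\le|u^0|,\qquad\|W\|^2\le\|W^0\|^2+a^2|u^0|^2,$$

so it converges to $(u^0,W^0)$. The error is continuous at nonzero polynomials, so Theorem 2 holds for this machine with $T=0$.

This machine is the maximal margin perceptron whenever the examples are linearly separable. Otherwise it adds the smallest quadratic term that restores the margins. One might expect severe overfitting at the transition, since the linear weights are not regularized at all. However, $\epsilon^\star$ is nonincreasing in $M$. For every profile, adding examples can therefore increase the mean error by at most a universal factor.

Margin bounds do not explain this behaviour. Even in the sharp form of [9], they are of order $(\text{radius}/\text{margin})^2/M$. For a linear teacher with $T\le1$ and large $N$ and $M/N$, Lemmas 4 and 5 show that typically $|u|\ge cM/N$. The margin bound is then at least of order $M/N$, whereas the error is of order $N/M$.

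The same prescription applies to higher orders, at the price of logarithms.

**Theorem 4.** *Let $L\ge2$, $M\ge3$ and $a\le\sqrt N/M$. Then $\epsilon_a(e)\le C(\log M)^C\epsilon^\star(e)$ for every profile. Hence $\mathcal R\le C(\log M)^C$.*

*Proof.* Write $\Lambda$ for factors of the form $C(\log M)^C$. The claim is trivial if $\epsilon^\star\ge1/2$. It follows from Lemma 1 if $N\le\Lambda$, or if the minimum in (2) is attained at $j=L$.

We may therefore assume that $N\le M$ and that the minimum is attained at some $1\le j<L$ with $\eta_j\le1/2$. We may also assume that $N$ is so large that the probabilities of $r>2$ and of $\delta^2<n/4$ in Lemma 3 are below $M^{-L-2}$. Note that $a^2N\le1$.

Put $k=M\epsilon^\star\ge N^j$ and $K=M/k$, so that $K\eta_j\le1$. Let $g$ be the part of the teacher of degree at most $j$. For $j<l\le L$, let

$$J_l=\sum_ia^{2(l-i)}\|W_i\|^2$$

be the optimal cost in (1), rescaled. Set $J_{L+1}=0$. We first show that

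$$\mathbb E\,N^l\min(1,J_l)\le\Lambda k . \tag{17}$$

Compare the SVM with $Kg$ plus a correction of degree $l$, built from the products of Lemma 3. The mean contribution of $Kg$ to the rescaled cost is at most

$$K^2a^{2(l-j)}\le N^{j+2}/(k^2N^l)\le k/N^l .$$

For the correction, apply Lemma 2 conditionally on the teacher, with $b=1-K\tau g$. Then

$$Y\le(A-K|g|)_+,\qquad A=1+2K|f^*-g|+\zeta .$$

At fixed $x$, the variable $K(f^*-g)$ is Gaussian with variance at most $\max(1,r^L)$. The variable $g$ is Gaussian with variance at least $\frac34\min(r,r^L)$. Together with Lemma 3 for $p$ of order $\log M$, this gives

$$\mathbb E[A^21_{A>\Lambda}]\le M^{-L-2},\qquad\mathbb P(K|g|\le\Lambda)\le C\Lambda/K .$$

These bounds are averages over the teacher, and they hold even if the chain depends on it. Lemma 2 then gives

$$\mathbb E\min(1,V)\le\Lambda k/N^l+CM^{-L-1}.$$

Since $N^l\le M^L$, this proves (17).

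Next we show that, for $j<l\le L+1$ and up to an additive term of mean $O(1/M)$,

$$\epsilon_g\le\Lambda\,(N^{l-1}+N^lJ_l)/M . \tag{18}$$

We use a random projection, as in [17]. Write $f=f_{<l}+v\cdot\Psi(x)$, where $f_{<l}$ has degree less than $l$ and $\Psi=(a^{i-l}x^{\otimes i})_{i\ge l}$. Then $|v|^2\le J_l$, and $|\Psi|^2\le CN^l$ when $r\le2$.

For each power of two $s\le M$, draw a matrix $\Pi_s$ with $s$ rows and independent $\mathcal N(0,1/s)$ entries, independently of the examples. By Bernstein's inequality, for fixed $v$ and $\Psi$,

$$\mathbb P\big(|\Pi_sv\cdot\Pi_s\Psi-v\cdot\Psi|\ge\tfrac14\big)\le4\exp\Big(-\frac{cs}{1+|v|^2|\Psi|^2}\Big).$$

Take the least power of two $s\ge C(1+N^lJ_l)\log M$. If it exceeds $M$, then (18) is trivial. Otherwise put

$$\tilde f=f_{<l}+\Pi_sv\cdot\Pi_s\Psi .$$

At each example, and at a test pattern, $|\tilde f-f|<1/4$ except with probability $O(M^{-3})$.

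For each $s$, the function $\tilde f$ lies in a space of dimension $d\le LN^{l-1}+s$ that does not depend on the examples. The sets $\{\tau\tilde f<1/2\}$ thus form a class of VC dimension at most $d+1$. By the $\varepsilon$-net theorem [18], except with probability $M^{-2}$, every such set that contains no example has probability at most $Cd\log M/M$. A union bound over $s$ gives (18).

Finally, apply (18) to the first $l>j$ with $J_l\le1$. Either $l-1=j$, or $N^{l-1}=N^{l-1}\min(1,J_{l-1})$. Hence, up to a term of mean $O(1/M)$,

$$\epsilon_g\le\frac\Lambda M\Big(N^j+\sum_{l=j+1}^LN^l\min(1,J_l)\Big).$$

By (17), the mean of the right side is at most $\Lambda k/M=\Lambda\epsilon^\star$. The bound on $\mathcal R$ follows from Theorem 1. ∎

Together with Theorem 1, this establishes, up to logarithms and for the actual features, a cascade of plateaus of the kind anticipated in [2,4].

## V. Conclusion

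The normalizing factor of a quadratic SVM need not be adapted to the rule. Any $a\le\sqrt N/M$ performs, up to a universal constant, as well as the best algorithm that knows the teacher's profile. Neither a soft margin nor a validation set is required. In terms of $\alpha=M/N$, the normalized mapping should be squeezed by at least a further factor $\alpha$, and Theorem 3 shows that this order cannot be reduced.

We have not computed the constants. Above the threshold, our upper and lower bounds on the regret grow with different powers of $T$. For orders $L\ge3$ we do not know whether the logarithms can be removed. All the results assume Gaussian inputs and realizable rules.
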